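# On the Sampling Cost of Loss-based Active Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many points stochastic gradient descent (SGD) samples when it accepts each point of a stream with a probability that depends on its loss. For the squared hinge loss and linearly separable data, the known bound after $n$ points is $O(\sqrt n)$, and we show that this is tight for arbitrary streams. For independent and identically distributed (i.i.d.) streams, we prove that the same algorithm samples only $O((\log n)^k)$ points in expectation. Here $k=\min\{d,\lfloor K\rfloor\}$, where $d$ is the dimension and $K$ is the perceptron mistake bound. For every non-integer $K$, a single distribution attains this order almost surely, so the exponent is exact. The analysis extends to convex constraints with a Slater point. There, it improves the dependence of Polyak's randomized feasibility method on the tolerance from polynomial to polylogarithmic, without a growth assumption.

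## 1 Introduction

Loss-based sampling reduces the cost of training by skipping points that the current model already fits well. It is used in data subset selection, where losses can be evaluated, and in active learning, where they are estimated. Its performance is measured by the loss of the resulting model and by the number of sampled points, which we call the *sampling cost*.

Haimovich et al. (2024) bounded both quantities for constant step size SGD with the squared hinge loss on linearly separable data. After $n$ points, the expected loss is $O(1/n)$ and the expected sampling cost is $O(\sqrt n)$. They left tight rates for future work.

Their bound on the sampling cost does not use the assumption that the points come from a common distribution. We ask what this assumption is worth. *Does the algorithm sample far fewer points from an i.i.d. stream than from an arbitrary one, and which property of the data determines how many?*

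We find that the cost becomes a power of $\log n$, and that the power is the classical mistake bound of the perceptron, rounded down and capped by the dimension. For example, suppose that the data lie in the unit ball. The worst-case cost is $\Theta(\log n)$ at geometric margin $0.8$, $\Theta(\log^2 n)$ at margin $0.6$, and $\Theta(\log^{11}n)$ at margin $0.3$, in every dimension $d\ge 11$.

### 1.1 Summary of Contributions

- For i.i.d. separable data with perceptron mistake bound $K$, we prove that the expected sampling cost is $O((\log n)^{\min\{d,\lfloor K\rfloor\}})$. The constant does not depend on the dimension and is uniform over distributions. The algorithm is unchanged, so its loss guarantee is retained.

- For every positive integer $k<K$, we construct a distribution in $\mathbb R^k$ on which the cost is $\Omega((\log n)^k)$ almost surely. We also show that $\sqrt n$ is the correct order for arbitrary streams, already in dimension one.

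- We extend the upper bound to concave margin functions and Polyak step sizes. When every point is sampled, only polylogarithmically many points have hinge loss above $\varepsilon$. This gives a new guarantee for stochastic convex feasibility under a Slater condition.

### 1.2 Related Work

The bound of $K$ mistakes for the perceptron is due to Novikoff (1962). Randomized selective sampling for linear classifiers was analyzed by Cesa-Bianchi et al. (2006). Convergence rates for SGD with uncertainty or loss-based sampling were obtained by Raj and Bach (2022), Liu and Li (2023), and Haimovich et al. (2024). To our knowledge, the $O(\sqrt n)$ bound of the last work is the best previous bound for the algorithm studied here.

Without sampling, the update is the relaxation method of Agmon (1954). Its variants include the passive-aggressive algorithm (Crammer et al., 2006) and the randomized feasibility method of Polyak (2001). Linear convergence is known under error bounds whose constants depend on the particular system and sampling distribution (Leventhal and Lewis, 2010; Necoara et al., 2019). Renegar and Zhou (2021) bound the time needed to satisfy all but a fraction $\Gamma$ of the constraints within tolerance $\varepsilon$. Their bound is $O(1/(\Gamma\varepsilon^2))$ in general, and it is logarithmic in $1/\varepsilon$ under a linear growth assumption on the distribution. We assume a Slater point instead of growth.

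Güntürk and Thao (2019) show that relaxed projections onto $N$ suitably regular subspaces make $O(\log^N(1/\varepsilon))$ steps longer than $\varepsilon$, in any order. Bauschke and Tung (2026) extend the underlying summability theorem to polyhedral cones. These results concern a fixed finite family of sets. Our exponent does not depend on the number of constraints, which may be infinite.

The closest work in technique is that of Gong and Li (2026), on large step size gradient descent for logistic regression. They obtain a polylogarithmic bound by splitting the trajectory into nested intervals with separated average directions, and they bound the depth of nesting by the margin and the rank. Our recursion has the same architecture. Their dynamics are deterministic, whereas our bound fails for worst-case sequences (Proposition 3.4). The main new ingredients are a probabilistic count that loses only one logarithm per level (Lemma A.4) and the matching lower bound. Cesari and Colomboni (2026) also combine independence with convexity of the individual losses to compare different iterates, in their case for last-iterate bounds.

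## 2 Problem Statement

Let $\xi_t=(x_t,y_t)$, $t\ge1$, be i.i.d. labeled points with distribution $\mathcal D$. The margin $u(\xi,\theta)$ is concave and $R$-Lipschitz in $\theta\in\mathbb R^d$, and $a(\xi,\theta)$ is a fixed choice of supergradient. The hinge loss is $v(\xi,\theta)=\max\{1-u(\xi,\theta),0\}$ and the training loss is $\ell=v^2/2$. All functions are assumed to be measurable.

Write $v_t=v(\xi_t,\theta_t)$ and $a_t=a(\xi_t,\theta_t)$. SGD with loss-based sampling is the recursion

$$\theta_{t+1}=\theta_t+\zeta_t\gamma_tv_ta_t, \tag{1}$$

where, given the past and $\xi_t$, the variable $\zeta_t$ is Bernoulli with mean $\pi(v_t)$. The step size $\gamma_t=\gamma(\xi_t,\theta_t)$ satisfies, for some $\lambda\in(0,1]$ and whenever $v_t>0$,

$$\gamma_t\ge\lambda/R^2\qquad\text{and}\qquad\gamma_t\|a_t\|^2\le2. \tag{2}$$

This includes the constant step size $1/R^2$ and the Polyak step size $1/\|a_t\|^2$. The sampling cost is $N_n=\sum_{t=1}^n\zeta_t$.

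**Additional Assumptions and Notation** We assume that there are $\theta^*$ and $\rho^*>1$ such that $u(\xi,\theta^*)\ge\rho^*$ for all points $\xi$, and that $\|\theta_1-\theta^*\|\le S$.

For a *linear classifier*, $y\in\{-1,1\}$, $\|x\|\le R$, $u=yx^\top\theta$ and $a=yx$. We say that the data have *mistake bound* $K\ge1$ if

$$R^2\|\theta^*\|^2/{\rho^*}^2\le K.$$

This condition is invariant under scaling of $\theta^*$, so $\rho^*>1$ is no restriction in the linear case.

The sampling function $\pi$ has *order* $p>0$ if, for every $V>0$, there are $0<b_1\le b_2$ such that

$$b_1v^p\le\pi(v)\le b_2v^p\qquad\text{for }0\le v\le V. \tag{3}$$

The main example, which has order $1$, is

$$\pi^*(v)=\frac\beta2\left(1-\frac1{1+\mu v/\sqrt2}\right),\qquad 0<\beta\le2,\quad\mu\ge\frac{\sqrt2}{\rho^*-1}.$$

For linear classifiers with $\pi=\pi^*$ and $\gamma_t=1/R^2$, Theorem 3.1 of Haimovich et al. (2024) bounds the expected loss of the averaged iterate by $R^2S^2/(\beta n)$, and gives $\mathbb E[N_n]\le\frac12RS\mu\sqrt{\beta n}$.

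Every function in Table 1 of that paper also satisfies (3) when it is applied to $\ell=v^2/2$. For instance, $\min\{\ell,1\}$ and $1-\exp(-\ell)$ have order $2$.

## 3 Sampling Cost Guarantees

We first treat sampling functions of order $p>0$, and then the case in which every point is sampled. All upper bounds follow from one sampling cost lemma, which is stated and proved in Appendix A.2.

### 3.1 Loss-based Sampling

**Linear Classifiers and Linearly Separable Datasets** Our main result is the following.

**Theorem 3.1.** *Assume that the classifier is linear, the data have mistake bound $K$, and $\pi$ has order $p>0$. Then, for algorithm (1) and every $n\ge2$,*

$$\mathbb E[N_n]\le C(\log n)^{\min\{d,\lfloor K\rfloor\}},$$

*where $C$ depends only on $K$, $\lambda$, $RS$ and $\pi$.*

The idea is as follows. If a sampled point pushes the model in the direction in which it has been moving, then that point had a larger loss under an earlier model. Such points must be rare, or one of them would have been sampled sooner. Hence, apart from $O(\log n)$ interruptions, the updates are nearly obtuse to the earlier motion. The argument can be repeated between interruptions, and each repetition adds one nearly obtuse direction. The margin leaves room for only $\min\{d,\lfloor K\rfloor\}$ such directions.

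The next theorem shows that each of these directions can cost a full logarithm.

**Theorem 3.2.** *Let $\pi$ have order $p>0$, and let $k$ be an integer with $1\le k\le d$ and $k<K$. There are a distribution with mistake bound $K$ and a constant $c>0$ such that, for the linear classifier with $\theta_1=0$ and $\gamma_t=1/R^2$,*

$$\liminf_{n\to\infty}\frac{N_n}{(\log n)^k}\ge c\qquad\text{almost surely.}$$

When $\theta_1=0$, we can scale $\theta^*$ so that $\rho^*=2$ and $RS\le2\sqrt K$. The two theorems and Fatou's lemma then give the exact order.

**Corollary 3.3.** *Let $\pi$ have order $p>0$, $\theta_1=0$ and $\gamma_t=1/R^2$. If $K>1$ is not an integer, or if $K>d$, then*

$$\sup_{\mathcal D}\mathbb E[N_n]=\Theta\big((\log n)^{\min\{d,\lfloor K\rfloor\}}\big),$$

*where the supremum is over distributions with $\|x\|\le R$ and mistake bound $K$.*

Note that the order $p$ affects only the constants. For $\pi=\pi^*$, the number of samples that suffices for expected loss $\varepsilon$ improves from $O(1/\sqrt\varepsilon)$ to $O((\log(1/\varepsilon))^{\min\{d,\lfloor K\rfloor\}})$.

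The i.i.d. assumption is essential.

**Proposition 3.4.** *Let $\pi$ have order $p>0$, $K>1$, $\theta_1=0$ and $\gamma_t=1/R^2$. For every $n$, there is a deterministic sequence of $n$ points in dimension one, with mistake bound $K$, on which $\mathbb E[N_n]\ge c\,n^{1/(p+1)}$. Here $c>0$ depends only on $K$ and $\pi$.*

For $\pi^*$, this matches the $O(\sqrt n)$ bound, whose proof applies to any fixed sequence.

**More General Classifiers and Datasets** The proof of Theorem 3.1 uses linearity only through the inequality $a_t^\top\theta^*\ge\rho^*$. This inequality also holds for the multi-class margin $x^\top\theta_y-\max_{y'\ne y}x^\top\theta_{y'}$. The theorem therefore covers that case, with $R=\sqrt2\sup\|x\|$ and $d$ equal to the number of parameters. For an arbitrary concave margin, we have the following.

**Theorem 3.5.** *Assume that $\pi$ has order $p>0$, and let $k=\min\{d,\lfloor R^2S^2/(\rho^*-1)^2\rfloor\}$. Then $\mathbb E[N_n]\le C(\log n)^k$ for every $n\ge2$, where $C$ depends only on $RS$, $\rho^*$, $\lambda$ and $\pi$.*

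### 3.2 Sampling Every Point

When $\pi\equiv1$, we count the points on which the hinge loss exceeds a tolerance:

$$N_n(\varepsilon)=\#\{t\le n:v_t>\varepsilon\}.$$

**Theorem 3.6.** *Assume that $\pi\equiv1$, and let $k$ be as in Theorem 3.5. For every $n\ge2$ and $0<\varepsilon\le RS/2$,*

$$\mathbb E[N_n(\varepsilon)]\le C\big(\log n\cdot\log(RS/\varepsilon)\big)^k,$$

*where $C$ depends only on $RS$, $\rho^*$ and $\lambda$. For linear classifiers, the bound also holds with $k=\min\{d,\lfloor K\rfloor\}$ and a constant depending only on $K$ and $\lambda$.*

Consider random convex $R$-Lipschitz constraints $f_\xi(\theta)\le0$, and set $u=1-f_\xi$. The assumption $\rho^*>1$ is then the Slater condition $\sup_\xi f_\xi(\theta^*)<0$. With $\gamma_t=1/\|a_t\|^2$, algorithm (1) is the feasibility method analyzed by Renegar and Zhou (2021), with minibatches of size one.

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, let $0<\Gamma\le1/2$ and $L=\log_2(RS/\varepsilon)$. The first $t$ for which $\mathcal D\{\xi:v(\xi,\theta_t)>\varepsilon\}\le\Gamma$ has expectation*

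$$O\left(\frac{(L\log(L/\Gamma))^k}{\Gamma}\right).$$

Theorem 2.1 of Renegar and Zhou (2021), which needs no Slater point, gives $R^2S^2/(\Gamma\varepsilon^2)$. With a Slater point, the standard inequality (6) below gives $O(1/(\Gamma\varepsilon))$. Corollary 3.7 removes the polynomial dependence on $1/\varepsilon$, and the algorithm does not need to know $\varepsilon$, $\Gamma$ or $\rho^*$.

Finally, the exponent of $\log(1/\varepsilon)$ in Theorem 3.6 cannot be lowered in general.

**Proposition 3.8.** *Let $\pi\equiv1$, $\theta_1=0$ and $\gamma_t=1/R^2$, and let $k$ be an integer with $1\le k\le d$ and $k<K$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some distribution with mistake bound $K$ satisfies $\mathbb P(v_t>\varepsilon)\ge1/4$ for all $t\le c\log^k(1/\varepsilon)$.*

## 4 Conclusion

On i.i.d. separable data, SGD with loss-based sampling has polylogarithmic sampling cost. The worst-case exponent is a staircase function of the margin, which increases by one each time the perceptron mistake bound passes an integer, until it reaches the dimension.

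It would be interesting to determine the cost exactly at these integers, and to understand the regime in which $K$ grows with $n$. Another direction is to identify conditions on the distribution under which a single logarithm suffices.

## A Appendix: Proofs and Discussion

### A.1 Limitations & Discussion

When $K\le d$ is an integer, Theorems 3.1 and 3.2 leave a gap of one factor of $\log n$. We do not claim that the power of $\log n$ in Theorem 3.6 is optimal. The constants are not optimized, and for small margins Theorem 3.1 improves on $O(\sqrt n)$ only for very large $n$.

The lower bounds concern algorithm (1) with step size $1/R^2$, and are not minimax bounds. Methods that deliberately overshoot, such as the perceptron with margin or suitably over-relaxed projections (Kolobov et al., 2021), can stop after finitely many updates.

As in Haimovich et al. (2024), the sampling decision uses the exact loss. We do not analyze learned loss estimators.

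### A.2 A Sampling Cost Lemma

Throughout the appendix we rescale $\theta$ so that $R=1$, which replaces $S$ by $RS$. Let $\delta=\rho^*-1$, and let $\mathcal F_t$ be the history up to and including step $t$.

Call $t$ an *update* if $\zeta_t=1$ and $v_t>0$. Define

$$m_t=\zeta_t\gamma_tv_t,\qquad M(s,t)=\sum_{s\le i<t}m_i.$$

Then $\theta_{t+1}-\theta_t=m_ta_t$ and $\|\theta_t-\theta_s\|\le M(s,t)$ for $s\le t$. At an update, (2) gives $m_t\ge\lambda v_t$ and $m_t\|a_t\|^2\le2v_t$. At an update, concavity of $u$ also gives

$$v(\xi_t,\theta)\ge v_t+a_t^\top(\theta_t-\theta)\quad\text{for all }\theta, \tag{4}$$

$$a_t^\top(\theta^*-\theta_t)\ge v_t+\delta. \tag{5}$$

Expanding the square and using (5), we obtain, for every $t$,

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\delta m_t. \tag{6}$$

Hence $\sum_tm_t\le S^2/(2\delta)$, and the iterates stay in $\Theta_0=\{\theta:\|\theta-\theta^*\|\le S\}$. On this ball, $v\le S$.

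Fix $K\ge1$ and $w\in\mathbb R^d$ with $\|w\|^2\le K$, and define the convex set

$$\mathcal C=\{a:\|a\|\le1,\ a^\top w\ge1\}.$$

Given $\varepsilon\ge0$, call an update $t$ *counted* if $v_t>\varepsilon$.

**Lemma A.1.** *Assume that, for some $p>0$ and $B\ge1$,*

$$\pi(v)\le B\left(\frac{\max\{v,\varepsilon\}}{v'}\right)^p\pi(v')\qquad\text{for all }v,v'\in(0,S]. \tag{7}$$

*Let $T_0$ be the first update with $a_t\notin\mathcal C$, and let $k=\min\{d,\lfloor K\rfloor\}$. For every $\theta_1\in\Theta_0$ and $n\ge2$, the expected number of counted updates $t\le n$ with $t<T_0$ is at most*

$$\left(C_0^{1+p}B\Big(1+\frac{\log n}p\Big)\right)^k,$$

*where $C_0$ depends only on $K$ and $\lambda$.*

The proof occupies the rest of this subsection. A first time that never occurs is taken to be $\infty$.

#### A.2.1 Confined Sets of Directions

Set

$$k_0=\lfloor K\rfloor,\qquad\eta=\frac{k_0+1-K}{2k_0K}\in\Big(0,\frac1{2K}\Big],\qquad\kappa=\frac\eta2.$$

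The next lemma is an approximate version of two classical bounds on pairwise obtuse vectors.

**Lemma A.2.** *There are no $h_1,\dots,h_{k+1}\in\mathcal C$ with $h_i^\top h_{i'}\le\eta$ for all $i\ne i'$.*

*Proof.* Suppose first that $k=k_0$. Since $w^\top\sum_ih_i\ge k+1$, we would have

$$\frac{(k+1)^2}K\le\Big\|\sum_ih_i\Big\|^2\le(k+1)(1+k\eta).$$

This contradicts $(k+1)/K=1+2k\eta$.

Suppose next that $k=d$. There is a nontrivial relation $\sum_ic_ih_i=0$, and its coefficients take both signs because $w^\top h_i\ge1$. Write

$$z=\sum_{c_i>0}c_ih_i=\sum_{c_i<0}|c_i|h_i,$$

and let $c_+,c_->0$ be the sums of the coefficients in these two expressions. Then $w^\top z\ge\max\{c_+,c_-\}$, so $\|z\|^2\ge c_+c_-/K$. Taking the inner product of the two expressions gives $\|z\|^2\le\eta c_+c_-$. This contradicts $\eta<1/K$. ∎

Call a set $\mathcal A$ *$j$-confined* if $\mathcal A\subseteq\mathcal C$ and there are $h_1,\dots,h_j\in\mathcal C$ such that

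$$h_i^\top h_{i'}\le\eta\ \text{ for }i\ne i',\qquad a^\top h_i\le\eta\ \text{ for all }a\in\mathcal A\text{ and all }i.$$

A set is $0$-confined exactly when it lies in $\mathcal C$. Subsets of $j$-confined sets are $j$-confined. By Lemma A.2, no nonempty set is $k$-confined.

Let $\mathcal A[s,e]$ be the set of directions $a_t$ of the updates $t\in[s,e]$. The next lemma gives two situations in which an interval must contain a point with a large loss under an earlier model $\theta_f$.

**Lemma A.3.** *Let $f\le s\le e$, and assume that $\mathcal A[1,e]$ is $j$-confined and $\mathcal A[s,e]$ is nonempty.*

*(a) If $\mathcal A[s,e]$ is not $(j+1)$-confined and $M(s,e+1)\le\kappa M(f,s)$, then some update $t\in[s,e]$ satisfies $v(\xi_t,\theta_f)>\kappa M(f,s)$.*

*(b) If $M(f,e+1)\ge4KM(f,s)$, then some update $t\in[s,e]$ satisfies $v(\xi_t,\theta_f)\ge M(f,e+1)/(4K)$.*

*Proof.* (a) The assumptions imply $M(f,s)>0$. The vector $h=(\theta_s-\theta_f)/M(f,s)$ is a convex combination of elements of $\mathcal A[1,e]$. Thus $h\in\mathcal C$, and $h^\top h_i\le\eta$ for the vectors $h_1,\dots,h_j$ that confine $\mathcal A[1,e]$.

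Since $h_1,\dots,h_j,h$ do not confine $\mathcal A[s,e]$, some update $t\in[s,e]$ has $a_t^\top h>\eta$. By (4),

$$v(\xi_t,\theta_f)\ge a_t^\top(\theta_s-\theta_f)+a_t^\top(\theta_t-\theta_s)>\eta M(f,s)-M(s,e+1)\ge\kappa M(f,s).$$

(b) At an update, $m_t\|a_t\|^2\le2v_t$ and (4) give

$$\|\theta_{t+1}-\theta_f\|^2-\|\theta_t-\theta_f\|^2\le2m_t\big(a_t^\top(\theta_t-\theta_f)+v_t\big)\le2m_tv(\xi_t,\theta_f).$$

Let $M=M(f,e+1)>0$. Since $w^\top(\theta_{e+1}-\theta_f)\ge M$, we have $\|\theta_{e+1}-\theta_f\|^2\ge M^2/K$. Also, $\|\theta_s-\theta_f\|^2\le M(f,s)^2\le M^2/(2K)$. Summing over $[s,e]$ gives

$$\sum_{t=s}^em_tv(\xi_t,\theta_f)\ge\frac{M^2}{4K}.$$

The claim follows because $\sum_{t=s}^em_t\le M$. ∎

#### A.2.2 Counting Blocks

For $0\le j\le k$, let $T_j$ be the first update $t$ for which $\mathcal A[1,t]$ is not $j$-confined. This agrees with the earlier definition of $T_0$.

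Fix $j<k$. We define disjoint *blocks* $[s_l,e_l]$, starting from $e_0=0$:

- $s_l$ is the first counted update after $e_{l-1}$;
- $e_l$ is the first $t\ge s_l$ for which $\mathcal A[s_l,t]$ is not $(j+1)$-confined.

These are stopping times. A block is *live* if $s_l\le n$ and $s_l<T_j$. Let $Z$ be the number of live blocks.

**Lemma A.4.** *Under (7), for every $\theta_1\in\Theta_0$,*

$$\mathbb E[Z]\le\bar Z:=C_1^{1+p}B\Big(1+\frac{\log n}p\Big),$$

*where $C_1\ge1$ depends only on $K$ and $\lambda$.*

*Proof.* We divide time into epochs and charge the blocks in each epoch to certain rare events. Set

$$\chi=1-\lambda\kappa,\qquad G=\frac1{\lambda^2\kappa\chi}\ge\frac{4K}\lambda,\qquad q_i=\chi^{pi},\qquad J_n=\left\lceil\frac{\log n}{p\log(1/\chi)}\right\rceil.$$

*Step 1: epochs.* For $r\ge0$, let

$$Q(\theta,r)=\mathbb E_\xi\big[\pi(v(\xi,\theta))\mathbf 1\{v(\xi,\theta)>r\}\big],$$

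so that $Q(\theta_t,r)=\mathbb P(\zeta_tv_t>r\mid\mathcal F_{t-1})$. For $q\in(0,1]$, define the quantile

$$r(\theta,q)=\min\{r\ge0:Q(\theta,r)\le q\}.$$

Then $\mathbb P(\zeta_tv_t\ge r(\theta_t,q)\mid\mathcal F_{t-1})\ge q$. This is trivial when the quantile is zero, and follows by taking a left limit otherwise.

Let $\tau_0=1$ and $r_0=0$. For $1\le i\le J_n$, let

$$\tau_i=\min\{t>\tau_{i-1}:\zeta_tv_t\ge r(\theta_t,q_i)\},\qquad r_i=r(\theta_{\tau_i},q_i).$$

For $0\le i\le J_n$, we have

$$Q(\theta_{\tau_i},r_i)\le q_i\qquad\text{and}\qquad m_{\tau_i}\ge\lambda r_i. \tag{8}$$

Put $\tau_{J_n+1}=\tau_{J_n}+n$. For $0\le J\le J_n$, *epoch* $J$ is the interval $(\tau_J,\tau_{J+1}]$. Its expected length is at most $1/q_{J+1}$. For $J<J_n$, this holds because each step ends the epoch with conditional probability at least $q_{J+1}$. For $J=J_n$, it holds because $q_{J_n}\le1/n$.

*Step 2: alarms.* Fix an epoch $J$. For $i\le J$, let $D_i=M(\tau_i,\tau_J+1)$. Let $I$ be the largest $i\le J$ with $r_i\le\kappa D_i$. It exists because $r_0=0$, and it is determined at time $\tau_J$.

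For $I<i<J$, (8) gives $m_{\tau_i}\ge\lambda r_i>\lambda\kappa D_i$, so $D_{i+1}\le\chi D_i$. Hence, if $I<J$,

$$\lambda r_J\le m_{\tau_J}=D_J\le\chi^{J-I-1}D_I. \tag{9}$$

Call an update $t$ in epoch $J$ an *alarm* if, for $i=I$ or for $i=J$,

$$v(\xi_t,\theta_{\tau_i})>r_i\qquad\text{and}\qquad\max\{v_t,\varepsilon\}\le G\chi^{J-i}\,v(\xi_t,\theta_{\tau_i}). \tag{10}$$

The event that $t$ lies in epoch $J$ belongs to $\mathcal F_{t-1}$, and $\xi_t$ has distribution $\mathcal D$ independently of $\mathcal F_{t-1}$. On this event, (7) and (8) show that the conditional probability of an update satisfying (10), for either one of the two indices, is at most

$$BG^p\chi^{p(J-i)}Q(\theta_{\tau_i},r_i)\le BG^pq_J.$$

The number $X_J$ of alarms in epoch $J$ therefore satisfies

$$\mathbb E[X_J]\le2BG^p\frac{q_J}{q_{J+1}}=2B(G/\chi)^p. \tag{11}$$

*Step 3: short blocks contain alarms.* Call a block $[s,e]$ *complete* if $e\le n$ and $e<T_j$. All live blocks except possibly the last are complete.

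Consider a complete block $[s,e]$ contained in epoch $J$. Since $s$ is counted, every update $t\in[s,e]$ satisfies

$$\lambda\max\{v_t,\varepsilon\}\le M(s,e+1). \tag{12}$$

Call the block *short* if $M(s,e+1)\le\kappa M(\tau_J,s)$, and *long* otherwise. For a short block, Lemma A.3(a) applies with any $f\le\tau_J$. We distinguish two cases.

If $\kappa M(\tau_J,s)\ge r_J$, take $f=\tau_J$. By (12), the resulting update $t$ satisfies

$$v(\xi_t,\theta_{\tau_J})>\kappa M(\tau_J,s)\ge\max\big\{r_J,\ \lambda\max\{v_t,\varepsilon\}\big\}.$$

It is an alarm with $i=J$.

If $\kappa M(\tau_J,s)<r_J$, then $\kappa D_J<r_J$, so $I<J$. Take $f=\tau_I$. The resulting update $t$ satisfies

$$v(\xi_t,\theta_{\tau_I})>\kappa M(\tau_I,s)\ge\kappa D_I\ge r_I.$$

Since the block is short, $M(s,e+1)<r_J$. By (12) and (9),

$$\max\{v_t,\varepsilon\}\le\frac{r_J}\lambda\le\frac{\chi^{J-I-1}D_I}{\lambda^2}\le G\chi^{J-I}v(\xi_t,\theta_{\tau_I}).$$

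So $t$ is an alarm with $i=I$. Thus epoch $J$ contains at most $X_J$ short blocks.

*Step 4: groups of long blocks contain alarms.* Let $H=\lceil\log(4K/\lambda)/\log(1+\kappa)\rceil$. Divide the long blocks of epoch $J$, in order, into groups of $H$, leaving fewer than $H$ over.

Let $[s,e]$ extend from the start of the first block of a group to the end of its last block. Each long block multiplies $M(\tau_J,\cdot)$ by more than $1+\kappa$. Together with (8), this gives

$$M(\tau_J,e+1)>\frac{4K}\lambda M(\tau_J,s)\ge4Kr_J.$$

By Lemma A.3(b), some update $t\in[s,e]$ satisfies

$$v(\xi_t,\theta_{\tau_J})\ge\frac{M(\tau_J,e+1)}{4K}>r_J.$$

Inequality (12) holds for this interval too, because $s$ is counted. Hence $\max\{v_t,\varepsilon\}\le(4K/\lambda)v(\xi_t,\theta_{\tau_J})$, and $t$ is an alarm with $i=J$. Different groups occupy disjoint intervals, so epoch $J$ contains at most $H(X_J+1)$ long blocks.

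*Step 5: summation.* A complete block either lies in one epoch or contains one of $\tau_0,\dots,\tau_{J_n}$. At most $J_n+1$ blocks are of the second kind. By (11),

$$\mathbb E[Z]\le1+(J_n+1)\big(1+H+2(H+1)B(G/\chi)^p\big),$$

which has the asserted form. ∎

#### A.2.3 Proof of Lemma A.1

Let $F_j$ be the supremum, over $\theta_1\in\Theta_0$, of the expected number of counted updates $t\le n$ with $t<T_j$. No nonempty set is $k$-confined, so $F_k=0$.

Fix $j<k$. Every update counted in $F_j$ lies in a live block, and whether block $l$ is live is determined at time $s_l$.

If $s_l<t<e_l$, then $\mathcal A[s_l+1,t]$ is $(j+1)$-confined. Thus $t$ precedes the time $T_{j+1}$ of the process restarted from $\theta_{s_l+1}\in\Theta_0$. By the strong Markov property, given $\mathcal F_{s_l}$, the expected number of counted updates $t\le n$ in $(s_l,e_l)$ is at most $F_{j+1}$. The endpoints contribute at most two more.

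Summing over $l$ and applying Lemma A.4 gives

$$F_j\le\bar Z\,(F_{j+1}+2).$$

Since $\bar Z\ge1$, induction yields $F_0\le(3\bar Z)^k$. ∎

### A.3 Proofs of Theorems 3.1, 3.5 and 3.6

We first verify condition (7).

- If $\pi$ has order $p$, then (3) with $V=S$ gives (7) with $\varepsilon=0$ and $B=b_2/b_1$. Since $\pi(0)=0$, the number of counted updates up to time $n$ is $N_n$.
- If $\pi\equiv1$, then (7) holds with $B=2$ and $p=1/\log_2(S/\varepsilon)\le1$, because $(\varepsilon/S)^p=1/2$. The number of counted updates up to time $n$ is $N_n(\varepsilon)$.

For linear classifiers, take $w=\theta^*/\rho^*$. Every direction lies in $\mathcal C$, so $T_0=\infty$. Lemma A.1 now gives Theorem 3.1 and the linear case of Theorem 3.6.

Consider a general concave margin. If $S\le\delta$, then (5) shows that there are no updates. Otherwise, choose $\sigma\in(0,\delta)$ so small that $K=S^2/(\delta-\sigma)^2$ has the same integer part as $S^2/\delta^2$.

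Divide time into consecutive stages. A stage that starts at time $s$ uses the vector

$$w=\frac{\theta^*-\theta_s}{\delta-\sigma},$$

which satisfies $\|w\|^2\le K$. The stage ends with the first update $t\ge s$ for which $a_t^\top w<1$.

By (5), every update $t\ge s$ satisfies $a_t^\top(\theta^*-\theta_s)\ge\delta-M(s,t)$. Hence a stage can end only after $M(s,t)>\sigma$. Since $\sum_tm_t\le S^2/(2\delta)$, there are at most $1+S^2/(2\delta\sigma)$ stages.

Conditionally on the past, each stage contributes in expectation at most one plus the bound in Lemma A.1. This proves Theorem 3.5 and the general case of Theorem 3.6. ∎

### A.4 Proof of Corollary 3.7

Let $T$ be the time in question. If $T>n$, then

$$\sum_{t=1}^n\mathbb P(v_t>\varepsilon\mid\mathcal F_{t-1})>n\Gamma.$$

By Markov's inequality, $\mathbb P(T>n)\le\mathbb E[N_n(\varepsilon)]/(n\Gamma)$. By Theorem 3.6, this is at most $1/2$ for $n=\lceil C'\Gamma^{-1}(L\log(L/\Gamma))^k\rceil$ with a sufficiently large constant $C'$.

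This bound holds for every starting point in $\Theta_0$. The Markov property gives $\mathbb P(T>in)\le2^{-i}$ for all $i\ge0$, so $\mathbb E[T]\le2n$. ∎

### A.5 Proof of Theorem 3.2

We use $k$ slightly obtuse directions with very different probabilities. Each sample of a rare direction increases the loss of the more frequent directions, which must then be sampled again.

**The distribution.** Choose $\alpha\in(0,1/4]$ such that $\alpha k<1$ and

$$\frac{k(1+\alpha)^2}{1-\alpha k}\le K.$$

This is possible because $k<K$. The matrix $I-\alpha\mathbf 1\mathbf 1^\top$ is positive definite, so there are $\phi_1,\dots,\phi_k\in\mathbb R^k\subseteq\mathbb R^d$ with

$$\|\phi_i\|^2=1-\alpha,\qquad\phi_i^\top\phi_j=-\alpha\quad(i\ne j).$$

For $g\ge0$, let $\omega_g=1+\alpha(1-2^{-g})$. For $g\ge1$, let $\sigma_g=\omega_g-\omega_{g-1}=\alpha2^{-g}$. Note that $1\le\omega_g^2\le2$.

*Generation* $g\ge1$ consists of the points $x_{g,i}=\phi_i/\omega_g$, $1\le i\le k$, all with label $1$. The labels could be balanced by replacing $(x,y)$ with $(-x,-y)$ at random, which does not affect (1). Give $x_{g,i}$ the *index* $l=(g-1)k+i$ and a probability $P_l$ proportional to $2^{-4^l}$.

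The vector $\sum_i\phi_i$ has squared norm $k(1-\alpha k)$. Its inner product with every data point is at least $(1-\alpha k)/(1+\alpha)$. The data therefore have mistake bound $K$. Scaling $\theta^*$ so that $\rho^*=2$ shows that all hinge losses along the trajectory are at most $V=2\sqrt K$. Let $b_1$ be the corresponding constant in (3).

Put $E_g=2^{4^{(g-1)k+1}}$, so that $E_{g+1}=E_g^{4^k}$. Every index $l$ of generation $g$ satisfies $E_g\le2^{4^l}\le E_{g+1}^{1/4}$. Since $\sum_{l\ge1}2^{-4^l}<1$, it follows that

$$P_l\ge E_{g+1}^{-1/4},\qquad\sum_{l'>l}P_{l'}\le2P_{l+1}\le2E_g^{-3}P_l. \tag{13}$$

**The updates.** Fix a large $g$, and consider the gaps $\Delta_i=\omega_g-\phi_i^\top\theta$. The hinge loss of $x_{g,i}$ is $\max\{\Delta_i,0\}/\omega_g$. An update on $x_{g',i}$ adds $(\omega_{g'}-\phi_i^\top\theta)\phi_i/\omega_{g'}^2$ to $\theta$. This has three consequences.

1. An update on $x_{g',j}$ with $j\ne i$ does not decrease $\Delta_i$.
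2. After an update on $x_{g',i}$ with $g'<g$, we have $\phi_i^\top\theta\le\omega_{g'}$, and hence $\Delta_i\ge\sigma_g$.
3. An update on $x_{g,i}$ leaves the $i$th gap at least $\alpha\Delta_i$, and adds at least $\alpha\Delta_i/2$ to every other gap.

Initially all gaps equal $\omega_g\ge\sigma_g$. They remain positive as long as no point of a later generation has arrived.

**Nested runs.** Let

$$\nu=\left\lfloor\frac{\log E_g}{pk\log(2/\alpha)}\right\rfloor.$$

We describe a pattern in the trajectory recursively. A $0$-run is empty. An $i$-run repeats the following $\nu$ times: wait until $x_{g,i}$ is sampled, and then carry out an $(i-1)$-run. Start a $k$-run at time $1$. It consists of between $\nu^k$ and $k\nu^k$ consecutive waits.

A wait for $x_{g,i}$ *fails* if a point of larger index arrives during it, or if it lasts more than $E_{g+1}^{3/4}$ steps. We claim that, before the first failure, throughout the $j$th wait for $x_{g,i}$ in any $i$-run,

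$$\Delta_i\ge\sigma_g(\alpha/2)^{(k-i)\nu+j-1}. \tag{14}$$

We argue by induction over the waits in their order of occurrence. Inequality (14) holds at the start of the first wait. By properties 1 and 2, points of smaller index than $x_{g,i}$ preserve any lower bound on $\Delta_i$ that is at most $\sigma_g$. So (14) persists during a wait.

The sample that ends a wait for $x_{g,i}$ multiplies $\Delta_i$ by at least $\alpha$. During the following $(i-1)$-run, only points of smaller index than $x_{g,i}$ arrive. This gives (14) for $j+1$.

Finally, an $(i-1)$-run with $i\ge2$ starts just after a sample of $x_{g,i}$. By property 3 and (14) with $j\le\nu$, at that moment $\Delta_{i-1}\ge\sigma_g(\alpha/2)^{(k-i+1)\nu}$. This is (14) for its first wait, and the claim follows.

**Probability of failure.** By (14), the awaited point always has hinge loss at least $\sigma_g(\alpha/2)^{k\nu}$. By the choice of $\nu$, it is sampled on arrival with probability at least

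$$\pi_g:=b_1\sigma_g^p/E_g.$$

Consider a wait for index $l$, and condition on a past without failures. The expected time until this point is sampled or a point of larger index arrives is at most $1/(P_l\pi_g)$. By (13), a point of larger index arrives first with probability at most $2E_g^{-3}/\pi_g$. By (13) and Markov's inequality, this time exceeds $E_{g+1}^{3/4}$ with probability at most $E_{g+1}^{-1/2}/\pi_g\le E_g^{-2}/\pi_g$.

The probability that some wait of the $k$-run fails is therefore at most

$$\frac{3k\nu^k}{b_1\sigma_g^pE_g}.$$

This is summable in $g$, because $E_g$ grows doubly exponentially, while $\nu$ and $1/\sigma_g$ grow exponentially.

By the Borel–Cantelli lemma, almost surely the $k$-run of generation $g$ has no failure for all large $g$. It then produces at least $\nu^k$ samples by time $k\nu^kE_{g+1}^{3/4}$, which is at most $E_{g+1}$ for large $g$.

If $E_{g+1}\le n<E_{g+2}$, then $\log E_g\ge16^{-k}\log n$. Since $N_n$ is nondecreasing,

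$$\liminf_{n\to\infty}\frac{N_n}{(\log n)^k}\ge\big(16^kpk\log(2/\alpha)\big)^{-k}\qquad\text{almost surely.}\qquad∎$$

### A.6 Proof of Proposition 3.4

Let $h=\lfloor n^{1/(p+1)}\rfloor$, and let $\omega_j=1+j(\sqrt K-1)/h$ for $0\le j\le h$. The sequence has $h$ phases. Phase $j$ presents the labeled point $(1/\omega_j,1)$ exactly $\lfloor n/h\rfloor\ge h^p/2$ times. Any remaining positions at the end are filled with $(1,1)$. All features lie in $[K^{-1/2},1]$, so the sequence has mistake bound $K$.

An update in phase $j$ adds $(\omega_j-\theta)/\omega_j^2$ to $\theta$, and so does not take it above $\omega_j$. Thus $\theta\le\omega_{j-1}$ at the start of phase $j$. Until the first sample in that phase, the hinge loss lies between $(1-K^{-1/2})/h$ and $1$.

By (3) with $V=1$, each phase contains a sample with probability at least

$$1-\exp\big(-b_1(1-K^{-1/2})^p/2\big).$$

Summing over the $h\ge n^{1/(p+1)}/2$ phases proves the proposition. ∎

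### A.7 Proof of Proposition 3.8

Take $\alpha$ and $\phi_1,\dots,\phi_k$ from Appendix A.5, and let

$$\Lambda=\left\lfloor\frac{\log(1/\varepsilon)}{3k\log(1/\alpha)}\right\rfloor,$$

which is at least $2$ for small $\varepsilon$. Give $(\phi_i,1)$ a probability $P_i$ proportional to $\Lambda^{-i}$. The data have mistake bound $K$, and $P_1\ge1/2$ and $P_k\le\Lambda^{1-k}$.

The gaps $\Delta_i(t)=1-\phi_i^\top\theta_t$ start at $1$. An arrival of $\phi_i$ replaces $\Delta_i$ by $\alpha\Delta_i$ and adds $\alpha\Delta_i$ to every other gap. In particular, all gaps stay positive.

Fix $t\le\Lambda^k$, and set $t_0=t$ and $t_k=0$. For $1\le i<k$, let $t_i$ be the last arrival time of $\phi_{i+1}$ before $t_{i-1}$, or $0$ if there is none. For $1\le i\le k$, let $Y_i$ be the number of arrivals of $\phi_i$ in $(t_i,t_{i-1})$.

If $t_i>0$, then $\Delta_i(t_{i-1})\ge\alpha^{Y_i+1}\Delta_{i+1}(t_i)$. For the first $i$ with $t_i=0$, we have $\Delta_i(t_{i-1})\ge\alpha^{Y_i}$. Hence

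$$\Delta_1(t)\ge\alpha^{k+\sum_iY_i}.$$

Reading the i.i.d. sequence backwards from $t$ shows that, for $i<k$, $Y_i$ is dominated by a geometric variable with mean $P_i/P_{i+1}=\Lambda$. Also, $\mathbb E[Y_k]\le tP_k\le\Lambda$. By Markov's inequality, $\sum_iY_i<2k\Lambda$ with probability at least $1/2$, and in that case $\Delta_1(t)>\alpha^{3k\Lambda}\ge\varepsilon$.

Independently of this event, $x_t=\phi_1$ with probability at least $1/2$. Therefore $\mathbb P(v_t>\varepsilon)\ge1/4$ for every $t\le\Lambda^k$. ∎
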